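# Differentially Private Combinatorial Cloud Auctions with Optimal Revenue Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider who auctions bundles of virtual machines must earn revenue, respect its stock and keep the bids private. Ni et al. proposed the mechanism DPCA for this task. It is approximately truthful, protects only the clearing prices, and has a stated revenue bound that degrades with the ratio of the smallest supply to the largest. We design a tariff-based private cloud auction (TPCA) that also protects allocations and payments. For every supply vector, its revenue falls short of the best item pricing by only an additive term, which we show is optimal up to a constant factor in large markets. We then give an exactly truthful version, TPCA-E, whose loss is optimal up to one logarithmic factor, and a faster exactly truthful version, TPCA-F.

## 1 Introduction

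Cloud users need bundles of virtual machines (VMs) of several types, so cloud markets are naturally run as combinatorial auctions. A bid reveals a user's workload and budget. Since prices and allocations depend on all bids, they can pass this information to competitors.

Ni et al. [1] introduced differential privacy to this setting. There are $n$ users and $m$ VM types, with supplies between $K_{\min}$ and $K_{\max}$. Each user requests at most $q$ instances of each type and bids at most $\Delta=mqv_{\max}$ in total. Let $OPT_\Pi$ be the best revenue obtainable with unit prices from a finite set $\Pi$ and the best feasible choice of winners. The main result of [1] states that DPCA selects $\epsilon$-differentially private prices, is $\epsilon\Delta$-truthful, and satisfies

$$\mathbb E[REV]\ge \frac{K_{\min}-q+1}{K_{\max}}\,OPT_\Pi-\frac{6\Delta}{\epsilon}\ln\Big(e+\frac{\epsilon|\Pi|^mOPT_\Pi}{2\Delta}\Big).\tag{1}$$

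Three difficulties remain. First, the leading factor in (1) can be arbitrarily small, and (1) can fail even with equal supplies (Section 6.1). Second, the privacy analysis does not cover the winners, although a refused user learns something about the other requests. Third, lying can still be profitable.

We address all three. Let $OPT\ge OPT_\Pi$ be the benchmark with arbitrary nonnegative unit prices, and let $L=\ln(100nmq/\delta)$. Our contributions are the following. None of the upper bounds assumes anything about the supplies.

- TPCA never oversells and is $\epsilon\Delta$-truthful. Its prices are $\epsilon$-differentially private, its whole outcome is $(\epsilon,\delta)$-jointly differentially private, and
$$\mathbb E[REV]\ge OPT-O(m\Delta L/\epsilon).$$
- TPCA-E has the same privacy and is truthful for every outcome of its coins. For any $\alpha\in(0,1]$ it achieves
$$\mathbb E[REV]\ge(1-\alpha)OPT-O\big(m\Delta L\,(1/\epsilon+1/\alpha)\big).$$
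A faster variant, TPCA-F, enumerates only the $|\Pi|^m$ price vectors that DPCA enumerates.
- Joint privacy forces a loss of $\Omega(m\Delta\ln n/\epsilon)$ in large markets. This matches TPCA when $q$ and $1/\delta\ge n$ are polynomial in $n$. Exact truthfulness forces the term $\Omega(m\Delta/\alpha)$.

Our mechanisms post a tariff built from two price vectors, where DPCA posts one vector. Like DPCA, they take time exponential in $m$.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 presents TPCA, and Section 5 its two refinements. Section 6 gives the comparison with DPCA and the lower bounds. Section 7 concludes.

## 2 Related Work

McSherry and Talwar [2] introduced the exponential mechanism, applied it to pricing with unlimited supply, and observed that privacy implies approximate truthfulness. Xu et al. [3] treated cloud auctions with one VM type, and Ni et al. [1] treated several types. Huh [4] studied private online item pricing with unlimited supply. Huang and Kannan [5] obtained privacy and exact truthfulness for social welfare.

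Joint differential privacy is due to Kearns et al. [6]. Hsu et al. [7] achieved it by publishing private prices, an argument known as the billboard lemma. For packing problems, the method of Hsu et al. [8] has loss and total constraint violation $\tilde O(m^2/\epsilon)$ in normalized units. Huang and Zhu [9] obtained feasibility and loss $\alpha n$ when every supply is $\tilde\Omega(\sqrt m/(\alpha\epsilon))$, and exact truthfulness when every supply is $\tilde\Omega(\sqrt{mn}/(\alpha\epsilon))$. Chen and Chua [10] reduced the optimality gap while allowing violations, and proved an $\Omega(m/\epsilon)$ lower bound. Yang et al. [11] recently studied online allocation. These works optimize welfare or a given objective. Using the solvers of [8–10] to ration at fixed prices would carry over their supply conditions or violations, and need not be truthful. We know of no earlier jointly private auction that approaches the item-pricing revenue for arbitrary supplies.

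We borrow several ideas. Market-clearing prices with reserves appear in Guruswami et al. [12], and dual prices for revenue in Cheung and Swamy [13]. Our barrier procedure is a form of objective perturbation, and its change-of-variables analysis follows Chaudhuri et al. [14]. Pricing each random half of the users from the other half is the random sampling auction of Goldberg et al. [15], extended without privacy to item pricing [16] and limited supply [17]. That privacy implies generalization is due to Dwork et al. [18], and we use a posterior argument like that of Steinke et al. [19]. Our lower bounds use a packing argument [20] and a two-point equal-revenue distribution [15, 21].

## 3 Technical Preliminaries

### 3.1 Cloud Auction Model

We use the model of [1]. The provider has supplies $K\in\mathbb Z_{\ge0}^m$. User $j$ reports a bundle $k_j=(k_j^1,\dots,k_j^m)\in\{0,\dots,q\}^m$ and per-instance bids in $[0,v_{\max}]$, with total $\bar B_j\le\Delta$. A user with $k_j=0$ is *absent* and is ignored. The bid profile is $\mathbf B$, and $k(W)=\sum_{j\in W}k_j$.

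Users are single-minded. A user obtains his value if he receives a bundle containing his true bundle, and obtains zero otherwise. His utility is this amount minus his payment. He may misreport both his bundle and his bids.

Every mechanism considered is *feasible*: its winners $W$ always satisfy $k(W)\le K$. It is also *individually rational*: losers pay nothing and winners pay at most their total bids. The revenue $REV$ is the sum of the payments.

For unit prices $\rho\ge0$, let $C(\rho)=\{j:\bar B_j\ge\rho\cdot k_j\}$ and

$$OPT(\rho)=\max\{\rho\cdot k(W):W\subseteq C(\rho),\ k(W)\le K\}.$$

The benchmark of [1] is $OPT_\Pi=\max_{\rho\in\Pi^m}OPT(\rho)$, where $\max\Pi=v_{\max}$. Ours is $OPT=\max_{\rho\ge0}OPT(\rho)$. Let $LP(\rho)$ be the fractional relaxation of $OPT(\rho)$. By weak duality, for every $\lambda\ge0$,

$$OPT(\rho)\le LP(\rho)\le\lambda\cdot K+\sum_{j\in C(\rho)}(\rho\cdot k_j-\lambda\cdot k_j)^+.\tag{2}$$

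### 3.2 Attack Model

The auctioneer is trusted. An attacker targeting user $j$ sees everything that is published. He may also control all other users, so he knows their bids, allocations and payments. We call this his *view*.

### 3.3 Mechanism Design Concepts

**Definition 1 (Privacy [6, 22]).** A random output is *$(\epsilon,\delta)$-differentially private* if $\Pr_{\mathbf B}[E]\le e^\epsilon\Pr_{\mathbf B'}[E]+\delta$ for every event $E$ and all profiles differing in one bid. We omit $\delta$ when it is zero. An auction is *$(\epsilon,\delta)$-jointly differentially private* if, for each $j$, this inequality holds for the view of an attacker targeting $j$ when the bid of $j$ changes.

We call an output *$\eta$-stable* if making one user absent changes each probability by a factor in $[e^{-\eta},e^\eta]$. Such an output is $2\eta$-differentially private. Stability parameters add under adaptive composition [22].

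**Definition 2 (Truthfulness).** An auction is *$\gamma$-truthful* if, whatever the others bid, no user can raise his expected utility by more than $\gamma$ by lying. It is *universally truthful* if no user can gain by lying for any fixed outcome of its coins.

Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1)$, and constants in $O(\cdot)$ are absolute. Note that $L>4$ and $me^{-L}\le\delta/(100n)$. We use two standard facts.

**Lemma 1 (Exponential mechanism [2]).** Suppose making one user absent changes a score $Q$ on a finite range $\mathcal R$ by at most $s$. Sampling with probability proportional to $\exp(\eta Q/(4s))$ is $\eta/2$-stable, and $\mathbb E[Q]\ge\max Q-(4s/\eta)\ln|\mathcal R|$.

**Lemma 2 (Chernoff bound).** If $X$ is a sum of independent variables in $[0,b]$ and $\beta>0$, then $\Pr[X>e^\beta\,\mathbb E X+bL/\beta]\le e^{-L}$.

## 4 Tariff-Based Private Cloud Auction (TPCA)

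In Sections 4 and 5 we measure money in units of $\Delta$, except in theorem statements. Total bids are then at most 1, and revenue is at most $n$.

### 4.1 Design Rationales

The first challenge is rationing. A random order can waste a scarce type on users who pay little, while favoring users who pay more invites inflated requests. We instead charge the larger of two linear prices. One plays the role of the benchmark price, and the other clears the market. The resulting price is monotone in the bundle, and (2) shows that it recovers the benchmark.

The second challenge is that privately selected prices overbook by about $mL/\epsilon$ users. Reserving that much room in every type could cost a further factor of $m$. We instead compute private weights $w$ and refuse bundles of large weight. The weights minimize a convex function with a logarithmic barrier, which leaves room of order $L/(\epsilon w_i)$ in type $i$. The total weight of this room is only $O(mL/\epsilon)$. Noise in the barrier coefficients makes $w$ private.

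### 4.2 Detailed Design

A *tariff* $T$ gives each index $j\le n$ a price $T_j(k)\in[0,\infty]$ that is nondecreasing in the bundle $k$. A present user *accepts* if $T_j(k_j)\le\bar B_j$. Tariff selection takes a profile, a real supply vector $K\ge0$ and a parameter $\eta\in[1/n,1/2]$. If a mechanism below calls for $\eta<1/n$, its revenue bound is trivial and it sells nothing.

**The barrier procedure.** Let $c=20/\eta$ and $\Lambda\ge2L$. Each present user has a *demand curve* $x_j:(0,\infty)\to[0,1]$, determined by his own bid and by published values. It must be continuously differentiable and nonincreasing, vanish on $[2,\infty)$, and satisfy $t^2|x_j'(t)|\le\Lambda$. Define

$$D(w)=\sum_jx_j(w\cdot k_j)\,k_j,\qquad g(z)=c\big(\Lambda+\ln(1+e^z)\big),\qquad r(z)=cmq\,e^{-z}.$$

The procedure draws secret independent $z_1,\dots,z_m$ with density $\nu(z)=\frac12e^{-|z-3L|}$. It outputs the minimizer over $w\in(0,\infty)^m$ of

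$$\sum_j\int_{w\cdot k_j}^\infty x_j(t)\,dt+\sum_i\big[(K_i+r(z_i))w_i-g(z_i)\ln w_i\big].\tag{3}$$

TPCA sets $\eta=\epsilon/2$ and has two phases.

**(1) Tariff Selection.**

*(a) Price Pair Selection.* Let $\Gamma$ consist of the vectors in $[0,2]^m$ whose entries are multiples of $1/(n^2mq)$, so $\ln|\Gamma|\le2mL$. Draw independent offsets $\tau_1,\dots,\tau_n$ uniformly from $[0,1/n]$. For $(\rho,\lambda)\in\Gamma^2$, put

$$P_j(k)=\max\{\rho\cdot k,\ \lambda\cdot k-\tau_j\},\qquad W=\{j:P_j(k_j)\le\bar B_j\}.$$

Let $d(W)$ be the least number of users whose deletion makes $W$ fit in $K$. The score is

$$Q(\rho,\lambda)=\sum_{j\in W}P_j(k_j)-4d(W).$$

Select $(\rho,\lambda)$ with probability proportional to $\exp(\eta Q/16)$.

*(b) Weight Selection.* Let $y(t)=3s^2-2s^3$, where $s=\min\{1,(t-1)^+\}$. This function is 0 up to $t=1$, equals 1 from $t=2$, and has $0\le t^2y'(t)\le6$. Compute $w$ by the barrier procedure with $\Lambda=2L$, taking $x_j=1-y$ for $j\in W$ and $x_j=0$ otherwise.

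*(c) Trimming.* Draw independent $\omega_1,\dots,\omega_n$ uniformly from $[0,1]$. Set $T_j(k)=P_j(k)$ if $2y(w\cdot k)<\omega_j$, and $T_j(k)=\infty$ otherwise. Publish $(\tau,\rho,\lambda,w,\omega)$, which determines $T$.

**(2) Winner Computation.** Visit the users in index order. User $j$ wins and pays $T_j(k_j)$ if he accepts and his bundle fits in the remaining stock. Each user is told only his own outcome.

### 4.3 Analysis

We prove privacy (Theorem 1), truthfulness (Theorem 2) and the revenue bound (Theorem 3), in that order.

**Lemma 3.** The barrier procedure is well defined and has the following properties.

1. Its output $w$ is $\eta/2$-stable.
2. With probability at least $1-me^{-L}$, $D_i(w)\le K_i+\frac18-c\Lambda/w_i$ for all $i$.
3. Always $w\cdot K\le w\cdot D(w)+G$, where $G=\sum_ig(z_i)$ satisfies $\mathbb EG\le3cm\Lambda$.

*Proof.* The function (3) is strictly convex and tends to infinity if any coordinate tends to $0$ or $\infty$. It therefore has a unique minimizer, characterized by

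$$K_i-D_i(w)=h(z_i,w_i):=g(z_i)/w_i-r(z_i)\qquad(1\le i\le m).\tag{4}$$

Multiplying by $w_i$ and summing gives the first inequality of part 3. Also $\mathbb Eg(z_i)\le c(\Lambda+\ln2+3L+1)\le3c\Lambda$. For part 2, all $z_i\ge2L$ with probability at least $1-me^{-L}$. Then $r(z_i)\le20nmq\,e^{-2L}\le\frac18$, and $g\ge c\Lambda$ always.

For part 1, note that $h(\cdot,w_i)$ is an increasing bijection of $\mathbb R$. With $\sigma(z)=1/(1+e^{-z})$, the inequality $e^{-z}\ge1-\sigma(z)$ gives

$$\partial_zh=c\big(\sigma(z)/w_i+mq\,e^{-z}\big)\ge c\min\{1/w_i,\ mq\}.\tag{5}$$

Thus each $w\in(0,\infty)^m$ arises from exactly one noise vector $z(w)$, which is continuously differentiable in $w$. Differentiating (4) shows that its Jacobian is $\operatorname{diag}(\partial_zh)^{-1}(M+H)$, where

$$M=\sum_j|x_j'(w\cdot k_j)|\,k_jk_j^{\top}\succeq0,\qquad H=\operatorname{diag}\big(g(z_i)/w_i^2\big)\succ0.$$

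The density of $w$ is therefore

$$p(w)=\det(M+H)\prod_i\frac{\nu(z_i)}{\partial_zh(z_i,w_i)},\qquad z=z(w).\tag{6}$$

Fix $w$ and add a user with bundle $k$ and curve $x$. Write $t=w\cdot k$, and mark the new quantities with tildes. The left side of (4) falls by $x(t)k^i$. Since $t\,x(t)\le2$ and $\sum_ik^i\le mq$, (5) yields

$$\|\tilde z-z\|_1\le\frac{x(t)}c\sum_ik^i\Big(w_i+\frac1{mq}\Big)\le\frac3c.$$

Each of $\ln\nu$, $\ln\partial_zh$ and $\ln g$ is 1-Lipschitz in $z$. So the logarithm of the product in (6) changes by at most $6/c$. The determinant is a multilinear polynomial in the diagonal entries of $H$. Its coefficients are principal minors of $M$, which are nonnegative. Hence replacing $H$ by $\tilde H$ changes its logarithm by at most $3/c$. Finally, replacing $M$ by $\tilde M=M+|x'(t)|kk^\top$ multiplies the determinant by

$$1+|x'(t)|\,k^\top(M+\tilde H)^{-1}k\le1+\frac{|x'(t)|}{c\Lambda}\sum_i(w_ik^i)^2\le1+\frac1c,$$

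and this factor is at least 1. Altogether $|\ln\tilde p(w)-\ln p(w)|\le10/c=\eta/2$. ∎

Call a rule that outputs $(T,w)$ *$\eta$-safe* if it has the following properties.

- **(S1)** Its output is $\eta$-stable.
- **(S2)** $T_j(k)\le1$ implies $w\cdot k\le2$.
- **(S3)** With probability at least $1-2me^{-L}$, the set $S$ of accepting users satisfies $k^i(S)\le K_i+\frac18-\frac{2L}{\eta w_i}$ for all $i$.

**Lemma 4.** Tariff Selection is $\eta$-safe.

*Proof.* Adding a user raises each of $\sum_WP_j(k_j)$ and $d(W)$ by an amount in $[0,1]$, so $Q$ changes by at most 4. Lemmas 1 and 3 give (S1). Property (S2) follows from step (c).

For (S3), condition on steps (a) and (b). For $j\in W$, let $y_j=y(w\cdot k_j)$ and let $Y_j$ indicate that $j\notin S$. The $Y_j$ are independent with means $\min\{1,2y_j\}$. Fix $i$ and put $a_j=w_ik_j^i/2$. Then

$$\tfrac{w_i}2\big(k^i(S)-D_i(w)\big)=\sum_{j\in W}a_j(y_j-Y_j).$$

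If $y_j\ge\frac12$, the $j$th term is nonpositive. Otherwise $a_j\le1$, so $1-e^{-a_j}\ge a_j/2$ and

$$\mathbb E\,e^{a_j(y_j-Y_j)}\le\exp\big(a_jy_j-2y_j(1-e^{-a_j})\big)\le1.$$

By Markov's inequality, $k^i(S)\le D_i(w)+2L/w_i$ except with probability $e^{-L}$. A union bound and Lemma 3(2), with $c\Lambda=40L/\eta$, give (S3). ∎

**Theorem 1.** The published output of TPCA is $\epsilon$-differentially private, and TPCA is $(\epsilon,\delta)$-jointly differentially private.

*Proof.* The first claim follows from (S1). If the stock check were omitted, each user's outcome would be a function of the tariff and his own bid. The attacker's view would then be $\epsilon$-differentially private by post-processing, as in [7]. Loads and supplies are integers, so by (S3) the stock check matters with probability at most $\zeta=2me^{-L}$ on any profile. The true view is therefore $(\epsilon,(1+e^\epsilon)\zeta)$-differentially private, and $(1+e^\epsilon)\zeta\le\delta$. ∎

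**Lemma 5.** For a fixed tariff and fixed bids of the others, truthful bidding maximizes a user's utility, and that utility lies in $[0,1]$.

*Proof.* The stock remaining at his turn does not depend on his bid. Let $k$ and $V$ be his true bundle and value. Truthful bidding yields $(V-T_j(k))^+$ if $k$ fits, and zero otherwise. A lie yields positive utility only by winning some $k'\ge k$. In that case $k$ also fits, and $T_j(k)\le T_j(k')$. ∎

**Theorem 2.** TPCA is $\epsilon\Delta$-truthful.

*Proof.* Let $u(T)\in[0,1]$ be the truthful utility under $T$. By Lemma 5, a lie earns at most $\mathbb E_{\rm lie}\,u(T)$. By Theorem 1, $\mathbb E_{\rm truth}\,u(T)\ge e^{-\epsilon}\,\mathbb E_{\rm lie}\,u(T)\ge\mathbb E_{\rm lie}\,u(T)-\epsilon$. ∎

**Lemma 6.** $\mathbb E_\tau\max_{\Gamma^2}Q\ge OPT-O(mL)$.

*Proof.* Take an optimal price vector and winner set. Types used by the winners have price at most 1, and the other prices can be set to zero. Rounding down gives $\rho\in\Gamma$ with $OPT(\rho)\ge OPT-1$. Write $C=C(\rho)$.

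Let $x\in[0,1]^C$ maximize $\sum_C(\bar B_j+\tau_j)x_j$ subject to $\sum_Cx_jk_j\le K$. Let $\lambda^*\ge0$ minimize the dual objective

$$\lambda\cdot K+\sum_C(\bar B_j+\tau_j-\lambda\cdot k_j)^+.$$

Bundles are integral and $\bar B_j+\tau_j\le2$, so we may take $\lambda^*\in[0,2]^m$. By complementary slackness, $\sum_Cx_j\lambda^*\cdot k_j=\lambda^*\cdot K$. Moreover, $x_j=1$ when $\bar B_j+\tau_j>\lambda^*\cdot k_j$, and $x_j=0$ when $\bar B_j+\tau_j<\lambda^*\cdot k_j$. In particular, $x_j=1$ for every $j\in C$ with $\rho\cdot k_j>\lambda^*\cdot k_j$. By (2),

$$\sum_Cx_j\max\{\rho\cdot k_j,\lambda^*\cdot k_j\}=\lambda^*\cdot K+\sum_C(\rho\cdot k_j-\lambda^*\cdot k_j)^+\ge OPT(\rho).\tag{7}$$

Round $\lambda^*$ down to $\lambda\in\Gamma$, which lowers each bundle price by at most $1/n^2$. The set $W$ of the pair $(\rho,\lambda)$ contains the support of $x$. Each $P_j(k_j)$ is at least the maximum in (7) minus $2/n$. Hence $\sum_WP_j(k_j)\ge OPT-3$.

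The users with $x_j=1$ fit in $K$. Every other member of $W$ belongs to

$$Z(\lambda)=\{j:0\le\bar B_j+\tau_j-\lambda\cdot k_j\le1/n^2\},$$

so $d(W)\le|Z(\lambda)|$. For each fixed $\lambda'\in\Gamma$, users lie in $Z(\lambda')$ independently with probability at most $1/n$. Thus $\mathbb Ee^{|Z(\lambda')|}\le e^2$, and Jensen's inequality gives $\mathbb E\max_{\lambda'}|Z(\lambda')|\le\ln|\Gamma|+2=O(mL)$. ∎

**Theorem 3.** For every supply vector and profile, TPCA has $\mathbb E[REV]\ge OPT-O(m\Delta L/\epsilon)$.

*Proof.* Condition on steps (a) and (b), and put $t_j=w\cdot k_j$ and $y_j=y(t_j)$. Choose $R\subseteq W$ with $|R|=d(W)$ and $k(W\setminus R)\le K$. By Lemma 3(3),

$$\sum_{W\setminus R}t_j\le w\cdot K\le\sum_W(1-y_j)t_j+G.$$

Now $y_j>0$ implies $t_j>1$, and $y_j<1$ implies $t_j<2$. Rearranging,

$$\sum_{W\setminus R}y_j\le\sum_{W\setminus R}y_jt_j\le\sum_R(1-y_j)t_j+G\le2\sum_R(1-y_j)+G.$$

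Therefore $\sum_Wy_j\le2d(W)+G$. Trimming removes at most $4d(W)+2G$ users in expectation, and each would have paid at most 1. By Lemmas 1, 3 and 6, for any real $K\ge0$,

$$\mathbb E\sum_{j\in S}T_j(k_j)\ge\mathbb E[Q-2G]\ge OPT-O(mL/\eta).\tag{8}$$

The stock check costs at most $n\cdot2me^{-L}\le1$ in expectation. Substituting $\eta=\epsilon/2$ completes the proof. ∎

We finally consider running time. Dynamic programming over load vectors computes $d(W)$, so TPCA takes $(2nmq)^{O(m)}$ operations and one convex minimization in $m$ variables. As in [14], we assume exact minimization and exact sampling of real variables.

## 5 Improvement of TPCA

We first remove the remaining incentive to lie, and then reduce the running time.

### 5.1 TPCA-E

#### 5.1.1 Design Details

TPCA-E (E for exact) takes $\alpha\in(0,1]$ and sets $\eta=\min\{\epsilon/2,\alpha/8\}$, $\kappa=e^{4\eta}<2$ and $K'=K/(2\kappa)$.

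**(1) Tariff Selection.** Split the users into $U_1$ and $U_2$ by independent fair coins. Let $\mathbf B^l$ be the profile in which everyone outside $U_l$ is absent. For $l=1,2$, independently run Tariff Selection on $(\mathbf B^l,K',\eta)$ to obtain $T^l$.

**(2) Winner Computation.** Sell to $U_2$ under $T^1$ and to $U_1$ under $T^2$. Each half has its own stock $K/2$.

#### 5.1.2 Analysis

Stability ensures that a tariff behaves similarly on the two halves.

**Lemma 7.** Fix $\mathbf B$. Let $\theta$ be an $\eta$-stable output computed from $\mathbf B^1$, and let $a_1,\dots,a_n\in[0,1]$ be functions of $\theta$. Then $\mathbb E\sum_{U_2}a_j\ge e^{-\eta}\,\mathbb E\sum_{U_1}a_j$. Moreover, with probability at least $1-e^{-L}$,

$$\sum_{U_2}a_j\le\kappa\sum_{U_1}a_j+L/\eta.$$

*Proof.* By Bayes' rule, for almost every $\theta$, two splits that differ in one user have posterior probabilities within a factor $e^\eta$. Hence, given $\theta$ and the coins of any set of other users, the odds of $j\in U_2$ lie in $[e^{-\eta},e^\eta]$. This proves the first claim.

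Let $F_j=e^{\eta a_j}$ if $j\in U_2$, and $F_j=e^{-\kappa\eta a_j}$ otherwise. For $a\in[0,1]$,

$$e^\eta(e^{\eta a}-1)\le e^{2\eta}\eta a=\kappa\eta a\,e^{-2\eta}\le1-e^{-\kappa\eta a},$$

where the last step uses $1-e^{-u}\ge ue^{-u}$. So $F_j$ has mean at most 1 given $\theta$ and the earlier coins. Thus $\mathbb E\prod_jF_j\le1$, and Markov's inequality proves the second claim. ∎

**Lemma 8.** Let $OPT^1(\rho)$ be $OPT(\rho)$ evaluated on $(\mathbf B^1,K')$. For every $\rho$,

$$\mathbb E\,OPT^1(\rho)\ge\tfrac12e^{-5\eta}\,OPT(\rho)-O(mL/\eta).$$

*Proof.* Let $W^*$ attain $OPT(\rho)$, and let $s=\lceil4L/\eta\rceil$. For each type, mark the $s$ members of $W^*$ who request most of it, or all members if there are fewer. The unmarked set $W'$ pays at least $OPT(\rho)-ms$, and we may assume it is nonempty. With $b_i=\max_{j\in W'}k_j^i$, we have $k^i(W')\le K_i-sb_i$.

Keep each member of $W'\cap U_1$ independently with probability $e^{-5\eta}$. Each member of $W'$ is then kept with probability $\frac12e^{-5\eta}$. By Lemma 2 with $\beta=\eta$, except with probability $e^{-L}$ the kept load of type $i$ is at most

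$$\frac{K_i-sb_i}{2\kappa}+\frac{b_iL}\eta\le K_i'.$$

So the kept set is feasible except on an event that contributes at most $nme^{-L}\le1$ to its expected payment. ∎

**Theorem 4.** TPCA-E has the privacy guarantees of Theorem 1 and is universally truthful. For every supply vector and profile,

$$\mathbb E[REV]\ge(1-\alpha)OPT-O\big(m\Delta L\,(1/\epsilon+1/\alpha)\big).$$

*Proof.* Let $(T^1,w)$ be the output of the first run, and let $S$ be the set of all users of $\mathbf B$ who would accept $T^1$. Fix $i$. Put $a_j=w_ik_j^i/2$ for $j\in S$, and $a_j=0$ otherwise. By (S2), $a_j\le1$. Lemma 7 and (S3) show that, except with probability $3me^{-L}$, every type satisfies

$$k^i(S\cap U_2)\le\kappa\,k^i(S\cap U_1)+\frac{2L}{\eta w_i}\le\kappa\Big(K_i'+\frac18\Big)\le\frac{K_i}2+\frac14.$$

The load and $K_i$ are integers, so the load is at most $K_i/2$. By symmetry, the stock checks matter with probability at most $\zeta=6me^{-L}$.

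*Privacy.* Given the split, each bid is read by only one run. The published output is therefore $2\eta$-differentially private, and $2\eta\le\epsilon$. Since $(1+e^\epsilon)\zeta\le\delta$, joint privacy follows as in Theorem 1.

*Truthfulness.* Fix all coins. The tariff offered to a user's half depends only on bids from the other half, so Lemma 5 applies.

*Revenue.* Apply Lemma 7 with $a_j=T_j^1(k_j)$ on $S$ and zero elsewhere. Together with (8) and Lemma 8, it shows that the accepting users of $U_2$ owe at least $\frac12e^{-6\eta}OPT-O(mL/\eta)$ in expectation. The same holds for $U_1$, and the stock checks cost at most $n\zeta\le1$. Finally, $e^{-6\eta}\ge1-\frac34\alpha$. ∎

### 5.2 TPCA-F

#### 5.2.1 Design Details

TPCA-F (F for fast) uses the barrier weights themselves as the second price vector. It is TPCA-E with Tariff Selection replaced by the following steps, where $\beta=\alpha/8\ge\eta$.

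*(a) Reserve Selection.* Select $\rho\in\Pi^m$ with probability proportional to $\exp(\eta LP(\rho)/4)$.

*(b) Weight Selection.* Let $\phi$ have the symmetric triangular density $f$ on $[1-\beta,1]$. Put $x_j(t)=\Pr[\phi t\le\bar B_j]$ for $j\in C(\rho)$, and $x_j=0$ otherwise. Compute $w$ by the barrier procedure with $\Lambda=2L+2/\beta$.

*(c) Thinning.* Independently for each index $j$, draw a copy $\phi_j$ of $\phi$. With probability $e^{-\beta}$ set $T_j(k)=\max\{\rho\cdot k,\ \phi_jw\cdot k\}$, and otherwise set $T_j\equiv\infty$.

#### 5.2.2 Analysis

**Theorem 5.** TPCA-F has the privacy guarantees of Theorem 1 and is universally truthful. It solves $2|\Pi|^m$ linear programs and two convex programs, and

$$\mathbb E[REV]\ge(1-\alpha)OPT_\Pi-O\Big(\frac{m\Delta\,(\ln|\Pi|+L+1/\alpha)}{\min\{\epsilon,\alpha\}}\Big).$$

*Proof.* The curves are admissible, since $f$ is continuous, $t^2|x_j'(t)|\le\bar B_jf(\bar B_j/t)\le2/\beta$, and $\phi\ge7/8$. The last inequality also gives (S2). One user changes $LP(\rho)$ by at most 1, so Lemmas 1 and 3 give (S1).

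Given $\rho$ and $w$, the users accept independently with probabilities $e^{-\beta}x_j$, where $x_j=x_j(w\cdot k_j)$. Each contributes at most $2/w_i$ to the load of type $i$. By Lemma 2, $k^i(S)\le D_i(w)+2L/(\beta w_i)$ except with probability $e^{-L}$. Since $\beta\ge\eta$, Lemma 3(2) gives (S3). So the rule is $\eta$-safe.

If $j\in C(\rho)$ and $\rho\cdot k_j>w\cdot k_j$, then $x_j=1$. By Lemma 3(3) and (2),

$$\sum_jx_j\max\{\rho\cdot k_j,w\cdot k_j\}=w\cdot D(w)+\sum_{C(\rho)}(\rho\cdot k_j-w\cdot k_j)^+\ge LP(\rho)-G.$$

The accepting users owe, in expectation, at least $e^{-\beta}(1-\beta)\ge1-\alpha/4$ times the left side. By Lemmas 1 and 3,

$$\mathbb E\sum_{j\in S}T_j(k_j)\ge(1-\alpha/4)OPT_\Pi-O\big(m(\ln|\Pi|+\Lambda)/\eta\big).$$

The proof of Theorem 4 used only two properties of the rule, namely safety and (8). Repeat it with this inequality in place of (8), applying Lemma 8 to the best $\rho\in\Pi^m$. ∎

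## 6 Performance Evaluation

Our evaluation is analytical. We compare first with DPCA and then with all mechanisms.

### 6.1 Comparison with DPCA

Fix $m\ge3$, $\Pi$ and $\epsilon$. Let $q=v_{\max}=1$, and give every type supply $N$. There are $N$ large users who want one instance of every type, and $mN$ small users who want only type 1. Everyone bids 1 per instance, so $OPT_\Pi=mN$.

DPCA serves its candidates greedily in random order. Here everyone is a candidate at every price vector, and the first $N$ users win. The number of large winners has mean $N/(m+1)$ and standard deviation $O(\sqrt N)$. There are only $|\Pi|^m$ price vectors, so as $N\to\infty$ DPCA earns at most $(2+o(1))N$ in expectation. This is a $2/m+o(1)$ fraction of $OPT_\Pi$, whereas (1) asserts $OPT_\Pi-O(\ln N)$. The gap lies in Lemma 3 of [1], whose proof assumes that every type nearly sells out. On the same instance TPCA earns at least $OPT_\Pi-O(\ln N)$ for $\delta=1/N$.

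### 6.2 Lower Bounds

Say that a mechanism has *guarantee $(\alpha,A)$* if $\mathbb E[REV]\ge(1-\alpha)OPT-A$ for all supplies and all profiles of $n$ users.

Let $m\ge2$ and $m'=\lfloor m/2\rfloor\ge m/3$. Types above $m'$ have supply $nq$. A user in *market $i$*, for $i\le m'$, requests one instance of type $i$ and $q$ instances of every type above $m'$. At $v_{\max}$ per instance, his value is $V\ge\Delta/2$. Users not mentioned below are absent.

**Theorem 6.** Let $N\ge16$ be an integer and $t=\lfloor\epsilon^{-1}\ln(N/4)\rfloor$. Suppose $n\ge mNt$, $\delta\le1/(Nt)$ and $0\le\alpha\le1/(8N)$. Every $(\epsilon,\delta)$-jointly differentially private mechanism with guarantee $(\alpha,A)$ has $A\ge m\Delta t/48$. This also holds for the benchmark $OPT_\Pi$.

*Proof.* Give each market $N$ groups of $t$ users of value $V$, and set $K_i=(N-1)t$ for $i\le m'$. Independently in each market, make one uniformly random group absent. Everyone present can then be served at unit prices $v_{\max}$, so $OPT=OPT_\Pi=m'(N-1)tV$.

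Fix a market and the absent groups of the other markets. Let $\mathbf B_g$ be the profile in which group $g$ of this market is absent, and $\mathbf B_0$ the profile in which none of its groups is. Let $E_g$ be the event that fewer than $t/2$ users of this market outside group $g$ lose.

On $\mathbf B_0$, feasibility forces at least $t$ losers in the market. No two of the events $E_g$ can then occur together. Each $E_g$ concerns only users outside group $g$, so applying joint privacy $t$ times gives

$$\frac1N\sum_g\Pr_{\mathbf B_g}[E_g]\le e^{\epsilon t}\Big(\frac1N\sum_g\Pr_{\mathbf B_0}[E_g]+t\delta\Big)\le\frac N4\cdot\frac2N=\frac12.$$

Thus each market has at least $t/4$ losers among its present users in expectation. Each winner pays at most $V$, so

$$A\ge m'Vt/4-\alpha m'NtV\ge m'Vt/8\ge m\Delta t/48.\qquad∎$$

For large $n\ge(m/\epsilon)^2$ and $\delta\le1/n$, we may take $N=\lceil n^{1/4}\rceil$ and $\alpha=0$. This gives $A=\Omega(m\Delta\ln n/\epsilon)$. If $q$ and $1/\delta$ are polynomial in $n$, then $L=O(\ln n)$, and **Theorem 3 is optimal up to a constant factor**, even among untruthful mechanisms. In particular, under joint privacy our $L$ cannot be replaced by the $\ln|\Pi|$ that appears in (1).

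**Theorem 7.** Let $\chi=\alpha+2\gamma/\Delta\in(0,1/28]$ and $n\ge m/\chi^2$. Every $\gamma$-truthful mechanism with guarantee $(\alpha,A)$ has $A=\Omega(m\Delta/\chi)$.

*Proof.* Give every type supply $nq$. Each market has $N=\lfloor(14\chi)^{-2}\rfloor$ users, whose values are independently $V$ or $V/2$ with equal probability.

Fix the other bids. Let $x_h,p_h$ and $x_l,p_l$ be a user's winning probability and expected payment under the high and low bids. Truthfulness gives $p_h\le V(x_h-x_l)+p_l+\gamma$, and individual rationality gives $p_l\le Vx_l/2$. Hence $p_h+p_l\le V+\gamma$, and $\mathbb E[REV]\le m'N(V+\gamma)/2$.

The benchmark can price each type $i\le m'$ at $V$ or $V/2$, and the remaining types at zero. If market $i$ has $X$ high users, it yields $V\max\{X,N/2\}$. The variable $Y=2X-N$ is symmetric, with $\mathbb EY^2=N$ and $\mathbb EY^4\le3N^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{N/3}$, so

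$$\mathbb E\max\{X,N/2\}=N/2+\mathbb E|Y|/4\ge N/2+\sqrt N/7.$$

It follows that $A\ge m'V(\sqrt N/14-N\chi/2)\ge m'V\sqrt N/28=\Omega(m\Delta/\chi)$. ∎

Theorem 7 uses unit prices above $v_{\max}$, so it concerns $OPT$ and not $OPT_\Pi$.

These results determine the trade-off among privacy, truthfulness and revenue. Suppose $\alpha$, $\gamma/\Delta$ and $\delta/\epsilon$ are at most a small absolute constant, $\alpha+\gamma>0$, and $n$ is large enough for Theorem 7 and for Theorem 6 with $N=16$. Then the least $A$ achievable by a jointly private, $\gamma$-truthful mechanism is

$$m\Delta\Big(\frac1\epsilon+\frac1{\alpha+\gamma/\Delta}\Big)$$

up to a factor $O(L)$. For the upper bound, use TPCA-E if $\alpha\ge\gamma/\Delta$. Otherwise use TPCA with privacy parameter $\min\{\epsilon,\gamma/\Delta\}$.

## 7 Conclusion

A combinatorial cloud auction can protect its whole outcome, never oversell, and earn the best item-pricing revenue up to an additive $O(m\Delta L/\epsilon)$ for every supply vector. This loss is optimal in large markets, and exact truthfulness can be added at nearly optimal further cost. It remains open whether the factor $L$ on the term $1/\alpha$ is necessary, and whether the same bounds hold with $\delta=0$ while never overselling.
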